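# Kantian Turnpikes of Linear Equilibria in Scalar LQG Games with Dependent Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heydaribeni and Anastasopoulos introduced a finite-horizon LQG game in which players repeatedly receive private signals about a fixed hidden state and observe each other's actions. We ask what the players do once they have learned the state. We take the state and actions to be scalar and the rewards to be time-invariant and undiscounted, and we study linear perfect Bayesian equilibria (PBE) with nonzero slopes. If play settles as the horizon grows, its limit must be a Kantian equilibrium of the stage game, which is usually not the Nash equilibrium. We prove that play does settle, at a Pareto efficient profile, in two classes of games. Games with connected positive spillovers and a growth condition have exactly one increasing linear PBE. Its *total* loss of suitably weighted welfare, relative to a centralized controller who sees all signals, is bounded uniformly in the horizon and in the positive noise variances. In symmetric Cournot oligopoly, *every* linear PBE earns the total profit of a monopolist who sees all signals, up to such a constant.

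## I. Introduction

If a stage game has a unique Nash equilibrium, backward induction predicts that equilibrium in every period of a finite repetition. Suppose now that rewards depend on a hidden state $V$, which the players learn from private signals and from each other's actions. Early on, they may distort their actions to influence each other's beliefs. Later they all know $V$ almost exactly, and one expects the distortion to fade.

In this paper we test this expectation in the LQG model of Heydaribeni and Anastasopoulos [1]. They describe linear structured PBE through a fixed point equation and a concavity condition, and solve these numerically in examples. Their computations suggest that long games perform much worse than centralized control. We find that the distortion does not fade, and that in large classes of games it is exactly what efficiency requires.

Throughout, the state and actions are scalar, rewards are time-invariant and undiscounted, and the stage game has a unique Nash equilibrium. Linear strategies have nonzero slopes. Our contributions are as follows.

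First, we characterize all linear PBE by one backward recursion (Theorem 1). We deduce that any long-run limit of play is a Kantian equilibrium in the sense of Roemer [2]: no player would gain if all actions were multiplied by a common factor (Theorem 2).

Second, we treat games with connected positive spillovers, under a growth condition that is necessary for a positive Kantian profile to exist. No symmetry is assumed. For every horizon there is exactly one increasing linear PBE. It stays near the efficient Kantian profile except at the two ends of the horizon, and its total weighted welfare loss is bounded (Theorem 3).

Third, we prove the same bounds for all linear PBE of symmetric Cournot oligopoly, without selecting among them (Theorem 4).

The bounds do not depend on the noise variances, provided these are positive. Arbitrarily small private noise therefore turns a loss proportional to the horizon into a bounded one. The results also correct the long-horizon computations of [1].

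### A. Literature Review

Structured PBE were developed for independent types in [3], [4] and extended to dependent types in [1]. These works give methods for computing equilibria and do not identify long-run play.

It is well known that the wish to influence beliefs can raise effort or soften competition. Examples are career concerns [5], leading by example [6], and signaling in oligopoly [7]–[10]. In particular, Sweeting, Tao and Yao [10] find numerically that a little private cost information can raise prices substantially. Bonatti, Cisternas and Toikka [11] study Cournot firms with fixed private costs and a noisy price. In their symmetric linear Markov equilibria, long-run play approaches the *static Nash* outcome.

The closest works concern teams. Cetemen, Hwang and Kaya [12] show that encouraging one's partners counteracts free riding. Cetemen [13] reports that mutual signaling brings welfare close to the first best in a long, continuous-time partnership of two agents. Both are models of joint production with noisy observation of effort. Here we identify the only possible limits for general quadratic stage games, allow any number of asymmetric players, and bound the total loss uniformly in the horizon and the noise.

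Our mechanism needs neither the behavioral types of [14] nor the infinite horizon and cool-off phases of [15]. The efficiency of Kantian equilibria is due to Roemer [2], who takes Kantian reasoning as a behavioral postulate. Elliott and Golub [16] relate the same first-order condition to Lindahl outcomes, and we use their eigenvector construction of welfare weights. Our players, by contrast, consider only unilateral deviations.

Sections II and III give the model and the solution concept. Section IV characterizes linear PBE, and Section V studies long horizons. Section VI revisits the example of [1], and Section VII concludes. Proofs are in the Appendices.

### B. Notation

Superscripts index players and subscripts index time. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and vector inequalities hold in every coordinate. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_i$ for the $i$th unit vector. The gradient $\nabla$ is taken in the action profile. The letter $C$ denotes constants that depend only on the stage rewards and may change from line to line.

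## II. Model

There are $N\ge2$ players and $T$ periods. The state $V\sim N(p_1,\Sigma)$ is scalar, with $\Sigma>0$; in [1], $p_1=0$. In period $t$, player $i$ privately observes $X^i_t=V+W^i_t$, where $W^i_t\sim N(0,Q^i)$ and $Q^i>0$. The state and all noises are independent. The players then simultaneously choose actions $a^i_t\in\mathbb R$, which become public. Thus player $i$ acts on the history $h^i_t=(x^i_{1:t},a_{1:t-1})$.

Player $i$ maximizes $\mathbb E\sum_{t=1}^T r^i(V,A_t)$, and rewards are not observed during play. Each $r^i$ is a quadratic form in $(v,a)$ that is strictly concave in $a^i$. After multiplication by a positive constant, it reads

$$r^i(v,a)=a^i\big(\theta^iv+(Ga)^i\big)-\tfrac12(a^i)^2+e^i(v,a). \tag{1}$$

Here $G$ has zero diagonal, and $e^i$ is a quadratic form that does not involve $a^i$.

We assume that $I-G$ is invertible. The stage game with known state $v$ then has the unique Nash equilibrium $K^{\rm NE}v$, where $K^{\rm NE}=(I-G)^{-1}\theta$.

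## III. Solution Concept

A PBE consists of strategies and Bayesian beliefs such that each player's strategy is optimal after each of her histories, including those in which she has deviated. Deviations may be nonlinear and randomized. We only require their actions to have finite second moments, so that expected rewards are defined.

Let $\hat v^i_t$ be the mean of player $i$'s belief about $V$. Following [1], a *linear PBE* is a PBE with strategies

$$a^i_t=L^i_t\hat v^i_t+m^i_t(a_{1:t-1}) \tag{2}$$

and with the Gaussian beliefs they induce, which are written out below. The slopes $L^i_t$ are nonzero constants, as is needed for the Kalman gains of [1] to be defined. We allow $m^i_t$ to be any measurable function.

A linear PBE is *increasing* if all its slopes are positive. It is *symmetric* if $L^i_t$ and $m^i_t$ do not depend on $i$.

## IV. Linear Structured PBE

### A. Belief Update

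Let $q^i=1/Q^i$, and define

$$\tau_t=\frac1\Sigma+(t-1)\sum_jq^j,\qquad \alpha^i_t=\frac{q^i}{\tau_t+q^i},\qquad \beta^i_t=\frac{\tau_t+q^i}{\tau_{t+1}}.$$

Put $E_t=\operatorname{diag}(\alpha^1_t,\dots,\alpha^N_t)$. Whatever the variances are,

$$0<\alpha^i_t<1/t,\qquad 0<1-\beta^i_t<1/t. \tag{3}$$

From the public history, anyone can recursively compute a reported estimate $y^j_t$, a reported signal $\tilde x^j_t$ and a public estimate $p_{t+1}$:

$$y^j_t=\frac{a^j_t-m^j_t}{L^j_t},\qquad \tilde x^j_t=p_t+\frac{y^j_t-p_t}{\alpha^j_t},\qquad p_{t+1}=\frac{\tau_tp_t+\sum_jq^j\tilde x^j_t}{\tau_{t+1}}. \tag{4}$$

Player $i$'s belief is the Gaussian prior conditioned on her own signals and on $X^j_s=\tilde x^j_s$ for $j\ne i$ and $s<t$. Hence

$$\hat v^i_t=\frac{p_1/\Sigma+q^i\sum_{s\le t}x^i_s+\sum_{j\ne i}q^j\sum_{s<t}\tilde x^j_s}{\tau_t+q^i}. \tag{5}$$

**Lemma 1.** *If player $j$ follows (2), then, whatever the others do,*

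$$\tilde x^j_t=x^j_t,\qquad \hat v^j_t=p_t+\alpha^j_t(x^j_t-p_t). \tag{6}$$

*If all players other than $i$ follow (2), then player $i$'s beliefs are Bayesian, her estimates $\hat v^i_t$ do not depend on her actions, and*

$$p_{t+1}=\beta^i_ty^i_t+\frac1{\tau_{t+1}}\sum_{j\ne i}q^jx^j_t. \tag{7}$$

*Proof:* See Appendix A.

Every public history is generated by some sequence of signals. No deviation is ever detected, so there are no off-path beliefs to choose.

### B. Equilibrium Strategies

Consider strategies of the form

$$a^i_t=K^i_tp_t+L^i_t(\hat v^i_t-p_t). \tag{8}$$

Let $d^i_t\in\mathbb R^N$ have $i$th entry $D^i_t=K^i_t-L^i_t$ and $j$th entry $K^j_t-\alpha^j_tL^j_t$ for $j\ne i$. This vector is the change in $a_t$ when player $i$ has inflated $p_t$ by one unit. Define

$$\lambda^i_t=(d^i_t)'\nabla r^i(1,K_t),\qquad \kappa^i_t=2r^i(0,d^i_t),\qquad \lambda^i_{T+1}=\kappa^i_{T+1}=0. \tag{9}$$

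**Theorem 1.** *A profile (2) with nonzero slopes is a linear PBE if and only if it has the form (8) and, for all $i$ and $t$,*

$$u_t:=(I-G)K_t=(I-GE_t)L_t, \tag{10a}$$

$$L^i_t(u^i_t-\theta^i)=\beta^i_t\lambda^i_{t+1}, \tag{10b}$$

$$(L^i_t)^2\ge(\beta^i_t)^2\kappa^i_{t+1}. \tag{10c}$$

*Proof:* See Appendix B.

Equation (10a) gives $(Gd^i_t)^i=D^i_t$. Substituting this in (9), we obtain

$$\lambda^i_t=D^i_t\big(\theta^i+(GK_t)^i\big)+(d^i_t)'\nabla e^i(1,K_t),\qquad \kappa^i_t=(D^i_t)^2+(d^i_t)'\nabla e^i(0,d^i_t). \tag{11}$$

### C. Discussion

Why does signaling survive learning? A late *signal* carries little weight. An action, however, reports an *estimate*, and by (7) the public estimate follows that report almost one for one. Also, $p_t$ does not appear on the right of (7), so the next truthful report erases a false one.

Informally, suppose that $t$ is large and the coefficients are nearly constant. Let player $i$ overstate her estimate by $\varepsilon$, once. Her own action moves by $L^i\varepsilon$ today and by about $(K^i-L^i)\varepsilon$ tomorrow. Each other player's action moves by about $K^j\varepsilon$ tomorrow. The total displacement is $K\varepsilon$, which is proportional to the profile being played. To first order, a unilateral deviation thus has the effect of rescaling everyone's action.

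## V. Long-Horizon Play

We call $K\in\mathbb R^N$ *Kantian* if

$$r^i(1,sK)\le r^i(1,K)\qquad\text{for all }s\in\mathbb R\text{ and all }i.$$

By homogeneity, $Kv$ is then a multiplicative Kantian equilibrium [2] in every state $v$. The next result needs no assumption on the signs of the rewards.

**Theorem 2.** *Fix the rewards, the prior and the noise variances. Suppose that, along a sequence of horizons $T\to\infty$, there are linear PBE with*

$$\frac1T\sum_{t=1}^T\mathbb E|A_t-f(V)|^2\to0$$

*for some measurable $f:\mathbb R\to\mathbb R^N$. Then $f(V)=KV$ almost surely, where $K$ is Kantian.*

*Proof:* See Appendix C.

In particular, the Nash profile can be the limit only if $\sum_{j\ne i}K^{{\rm NE},j}\,\partial_{a^j}r^i(1,K^{\rm NE})=0$ for every $i$.

We now turn to existence, convergence and welfare. Given weights $\omega>0$, let $U=\sum_i\omega^ir^i$. The *total loss* of an equilibrium is

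$$\Delta_T=\max_{A^c}\ \mathbb E\sum_{t=1}^TU(V,A^c_t)-\mathbb E\sum_{t=1}^TU(V,A_t).$$

The maximum is over centralized controllers, who choose $A^c_t$ as a function of all signals $X_{1:t}$.

### A. Positive Spillovers

We use the following assumptions.

- **(P1)** $\theta>0$, $G\ge0$, and all coefficients of each $e^i$, except possibly that of $v^2$, are nonnegative.
- **(P2)** There is a vector $w>0$ with $r^i(0,w)<0$ for all $i$.
- **(P3)** The directed graph with an arc $i\to j$ whenever $r^i$ depends on $a^j$ is strongly connected.

Assumption (P2) says that costs eventually outweigh spillovers along some positive ray. Under (P1) it is necessary for a positive Kantian vector to exist, because any such vector can serve as $w$.

**Lemma 2.** *Under (P1)–(P3), there is exactly one Kantian vector $K^*>0$. There are weights $\omega>0$ for which $U(v,\cdot)$ is strictly concave and is maximized at $K^*v$ for every $v$.*

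*Proof:* See Appendix D.

**Theorem 3.** *Assume (P1)–(P3), and take $K^*$ and $\omega$ from Lemma 2. For every horizon, Gaussian prior and positive noise variances, there is exactly one increasing linear PBE. It satisfies $K^{\rm NE}\le K_t\le K^*$ and*

$$|K_t-K^*|\le C\Big(\frac1t+\rho^{T-t}\Big)\quad(1\le t\le T),\qquad \Delta_T\le C\,\mathbb E[V^2], \tag{12}$$

*where $C$ and $\rho\in(0,1)$ depend only on the stage rewards.*

*Proof:* See Appendix E.

One special case is the network game of [17], in which $e^i=0$. Then (P2) says that the spectral radius of $G$ is below $1/2$, and play moves from $(I-G)^{-1}\theta v$ to $K^*v=(I-2G)^{-1}\theta v$. If $G$ is symmetric, the weights can be taken equal.

Another is the public good game $r^i=v\sum_ja^j-\frac12(a^i)^2$. The dominant action of the stage game is $v$, yet long-run play is the efficient action $Nv$.

### B. Cournot Competition

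Symmetry reduces (10) to a scalar recursion.

**Lemma 3.** *Suppose that $e^i=0$, $\theta^i=\theta>0$ and $Q^i=Q$ for all $i$, and that each row of $G$ sums to $g<1$. Put*

$$n_t=\frac Q\Sigma+N(t-1)+1,\qquad \eta_t=\frac{n_t-g}{n_{t+1}-g}\in(0,1).$$

*For coefficients that do not depend on $i$, (10) is equivalent to $K_t=u_t/(1-g)$, $L_t=n_tu_t/(n_t-g)$, $u_T=\theta$ and, for $t<T$,*

$$u_t(u_t-\theta)=\eta_t\,b(\theta+b),\qquad |u_t|\ge\eta_t|b|,\qquad\text{where } b=\frac{g\,u_{t+1}}{1-g}. \tag{13}$$

*If $b>0$, then (13) has exactly two solutions, one in $(-b,0)$ and one in $(\theta,\theta+b)$. If $-\theta<b<0$, it has exactly one solution, which lies in $(\max\{-b,\theta+b\},\theta)$.*

*Proof:* See Appendix F.

Now consider firms with profits

$$r^i(v,a)=a^i\Big(v-\tfrac12a^i-\gamma\sum_{j\ne i}a^j\Big),\qquad 0<\gamma\le\tfrac12. \tag{14}$$

The case $\gamma=1/2$ is a homogeneous good. As usual in Gaussian oligopoly models, quantities are not restricted in sign. Total profit $U=\sum_ir^i$ is maximized at $K^*v$, where $K^*=\mathbf 1/(1+2\gamma(N-1))$.

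**Theorem 4.** *Let the rewards be (14), and let $Q^i=Q>0$ for all $i$. For every horizon and Gaussian prior:*

*(a) There is exactly one symmetric linear PBE.*

*(b) Every linear PBE has the same coefficients as the symmetric one in all periods $t\ge6$. If $Q\ge5N\Sigma$, there is no other linear PBE.*

*(c) Every linear PBE satisfies (12), with $C$ and $\rho\in(0,1)$ depending only on $N$ and $\gamma$.*

*Proof:* See Appendix G.

### C. Model Extensions

A common discount factor $\delta\in(0,1]$ multiplies the right sides of (10b) and (10c) by $\delta$. Steps 1–3 of Appendix E then apply with $\delta\beta^i_t$ in place of $\beta^i_t$ in (10b). Under (P1)–(P3) there is still exactly one increasing linear PBE, and

$$|K_t-K^*|\le C\big(1/t+(1-\delta)+\rho^{T-t}\big).$$

Our arguments rely on actions revealing estimates exactly. They do not cover noisy observation of actions, or the example in [1] with a two-dimensional state and scalar actions.

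## VI. Example

### A. The Project Game

The scalar example of [1] has two agents with rewards $a^iv+\frac12a^1a^2-(a^i)^2$, and $p_1=0$. Dividing by two gives $\theta=1/2$ and $g=1/4$. Assumptions (P1)–(P3) hold, with $K^{\rm NE}=\frac23\mathbf 1$ and $K^*=\mathbf 1$.

For $\Sigma=Q^i=1$, Lemma 3 gives the increasing equilibrium as $L_t=8tu_t/(8t-1)$ and $K_t=4u_t/3$, where

$$u_T=\frac12,\qquad u_t=\frac14+\sqrt{\frac1{16}+\frac{8t-1}{8t+7}\cdot\frac{u_{t+1}}3\Big(\frac12+\frac{u_{t+1}}3\Big)}.$$

For $T=2$ this yields $L_1=0.6722$ and $L_2=0.5333$, the slopes reported in [1]. For $T=10$ it yields the following values.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $L_t$ | .709 | .708 | .714 | .719 | .723 | .725 | .723 | .710 | .662 | .506 |
| $K_t$ | .827 | .884 | .913 | .929 | .940 | .946 | .946 | .931 | .871 | .667 |

### B. Comparison with Centralized Control

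By Theorem 3, the two agents' combined reward per period tends to $1$ as $T\to\infty$, as it does for the centralized controller. If $V$ were known, they would obtain only $8/9$.

This differs from Figures 1 and 2 of the arXiv version of [1]. For $T=10$, those figures agree with our $L_9$ and $L_{10}$, but show $L_1\approx15.7$ and a reward per period of about $-29$. An equilibrium reward cannot be negative, since either agent secures zero by always choosing zero.

A likely cause is a sign. The block $(\hat{\mathbf G}^i_{t+1})_{\hat v^i,f^{-i}}$ in Appendix F of [1] has a plus sign, whereas the filter in Appendix E of [1] gives it a minus sign.

### C. Equilibria That Are Not Increasing

Theorem 3 needs the restriction to increasing equilibria. In this example $b=u_{t+1}/3$. By Lemma 3, a value $u_{t+1}\in(0,\frac34)$ admits two values of $u_t$, one in $(-\frac14,0)$ and one in $(\frac12,\frac34)$. A value $u_{t+1}\in(-\frac14,0)$ admits only one, which lies in $(0,\frac12)$.

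Symmetric linear PBE therefore correspond to sign sequences of length $T$ that end in a plus and have no two consecutive minuses. Their number is the Fibonacci number $F_{T+1}$, with $F_1=F_2=1$. The alternating equilibrium has $K_t<0$ in every other period, so by (18) below its loss grows linearly in $T$.

## VII. Conclusion

In the scalar LQG game with dependent types, learning the state does not end signaling. If linear equilibrium play settles, it settles at a Kantian profile. For the increasing equilibrium under (P1)–(P3), and for all linear equilibria of symmetric Cournot oligopoly, the total cost of strategic behavior and private information is bounded however long the game lasts. We do not know whether this remains true for nonlinear equilibria, or when actions have lower dimension than the state.

## Appendix A: Proof of Lemma 1

By (4), $\tau_tp_t=p_1/\Sigma+\sum_kq^k\sum_{s<t}\tilde x^k_s$. Suppose that $\tilde x^j_s=x^j_s$ for $s<t$. Then (5) gives $\hat v^j_t=(\tau_tp_t+q^jx^j_t)/(\tau_t+q^j)$, which is the second identity in (6). Since $y^j_t=\hat v^j_t$, (4) gives $\tilde x^j_t=x^j_t$. This proves (6) by induction.

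Suppose that all $j\ne i$ follow (2). Under any strategy of player $i$, her history determines $(x^i_{1:t},x^{-i}_{1:t-1})$, and it is a function of these signals and her own randomization. Her beliefs are therefore Bayesian, and (5) is a function of the true signals alone. Finally, (7) follows from $\tau_tp_t+q^i\tilde x^i_t=(\tau_t+q^i)y^i_t$. ∎

## Appendix B: Proof of Theorem 1

Fix $t$, and suppose that all strategies after $t$ have the form (8). Fix any history of player $i$ and write $\hat v=\hat v^i_t$. Let her choose $a=L^i_ty+m^i_t$ now and follow her strategy afterwards. We compute her expected reward-to-go as a function of $y$.

*Periods $s\ge t+2$.* We have $y^i_{s-1}=\hat v^i_{s-1}$, which does not depend on $y$. By (7), neither does $p_s$. By (6) and (8), neither does $a_s$.

*Period $t+1$.* By (6)–(8),

$$a_{t+1}=\bar a+\beta^i_t(y-\hat v)\,d^i_{t+1},$$

where $\bar a$ is the profile that results from $y=\hat v$. When $y=\hat v$, each of $V$, $p_{t+1}$, $X^j_{t+1}$ and $\hat V^i_{t+1}$ has conditional mean $\hat v$. So $\bar a$ has conditional mean $K_{t+1}\hat v$. Since $\nabla r^i$ is linear, the expected reward of this period is a constant plus

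$$\beta^i_t\lambda^i_{t+1}\hat v\,(y-\hat v)+\tfrac12(\beta^i_t)^2\kappa^i_{t+1}(y-\hat v)^2.$$

For $t=T$ this expression is zero, as it should be.

*Period $t$.* By (6), the expected reward is a constant plus

$$a\Big(\theta^i\hat v+\big(G[E_tL_t\hat v+(I-E_t)L_tp_t+m_t]\big)^i\Big)-\tfrac12a^2.$$

The total is a polynomial in $y$ of degree at most two, and it is concave exactly when (10c) holds. Put $u_t=(I-GE_t)L_t$. The derivative of the total at $y=\hat v$ is

$$\big[\beta^i_t\lambda^i_{t+1}-L^i_t(u^i_t-\theta^i)\big]\hat v+L^i_t\big(G(I-E_t)L_tp_t-(I-G)m_t\big)^i.$$

For a fixed public history, $\hat v$ takes every real value as $x^i_t$ varies. So $y=\hat v$ is optimal for all players and histories if and only if (10b) and (10c) hold and

$$(I-G)m_t=G(I-E_t)L_tp_t.$$

With $K_t=(I-G)^{-1}u_t$, the last condition says $m_t=(K_t-L_t)p_t$. This is (8) together with (10a).

Backward induction on $t$ now gives necessity. Conversely, under (8) and (10) no one-period deviation is profitable at any history. Take any deviation and replace it by the prescribed strategy in period $T$, then in period $T-1$, and so on. Second moments stay finite because (8) is linear, and no replacement lowers the expected reward. This gives sufficiency. ∎

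## Appendix C: Proof of Theorem 2

On the equilibrium path, $p_t=\mathbb E[V|X_{1:t-1}]$, and $\mathbb E[A_t|X_{1:t-1}]=K_tp_t$. The hypothesis implies $f(V)\in L^2$. It also lets us choose $t=t(T)\in[T/2,T-1]$ such that both $A_t$ and $A_{t+1}$ tend to $f(V)$ in $L^2$.

The infinite sequence of signals determines $V$. By martingale convergence, $p_t\to V$ and $\mathbb E[f(V)|X_{1:t-1}]\to f(V)$ in $L^2$. Hence $K_tp_t\to f(V)$, and likewise $K_{t+1}p_{t+1}\to f(V)$. Multiplying by $V$ and taking expectations shows that $K_t$ and $K_{t+1}$ both tend to $K=\mathbb E[Vf(V)]/\mathbb E[V^2]$. It follows that $f(V)=KV$.

Put $u=(I-G)K$. By (3) and (10a), $L_t$ and $L_{t+1}$ tend to $u$, and $d^i_{t+1}\to K-u^i\mathbf 1_i$. Since $\partial_{a^i}r^i(v,K)=\theta^iv-u^i$, the limits of (10b) and (10c) are

$$u^i(u^i-\theta^i)=K'\nabla r^i(1,K)+u^i(u^i-\theta^i),$$

$$(u^i)^2\ge2r^i(0,K-u^i\mathbf 1_i)=2r^i(0,K)+(u^i)^2.$$

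So the function $s\mapsto r^i(1,sK)$ has derivative zero at $s=1$ and second derivative $2r^i(0,K)\le0$. Thus $K$ is Kantian. ∎

## Appendix D: Proof of Lemma 2

Assumptions (P1) and (P2) give $Gw<w/2$, so $(I-G)^{-1}=\sum_{k\ge0}G^k\ge0$. For $u\ge0$ and $K=(I-G)^{-1}u$, define

$$\Lambda^i(u)=(GK)^i\big(\theta^i+(GK)^i\big)+K'\nabla e^i(1,K),\qquad \Phi^i(u)=\frac{\theta^i}2+\sqrt{\frac{(\theta^i)^2}4+\Lambda^i(u)}.$$

Thus $\Phi^i(u)$ is the solution $z\ge\theta^i$ of $z(z-\theta^i)=\Lambda^i(u)$. Each $\Lambda^i$ is a polynomial of degree at most two with nonnegative coefficients. Hence $\Phi$ is monotone, and $\Lambda^i(su)\ge s^2\Lambda^i(u)$ for $s\in[0,1]$. Using $K=u+GK$, we find

$$K'\nabla r^i(1,K)=K^i\big(\theta^i+2(GK)^i-K^i\big)+K'\nabla e^i(1,K)=\Lambda^i(u)-u^i(u^i-\theta^i). \tag{15}$$

*Existence.* Take $K=sw$ with $s$ large. Then (15) is negative by (P2), and $\bar u=s(I-G)w\ge\theta$. Hence $\Phi(\bar u)\le\bar u$. The iterates of $\Phi$ starting from $\theta$ therefore increase to a fixed point $u^*\ge\theta$.

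Put $K^*=(I-G)^{-1}u^*>0$. By (15), $s\mapsto r^i(1,sK^*)$ is stationary at $s=1$. Its linear coefficient is positive, so its quadratic coefficient is negative. Thus $K^*$ is Kantian.

*Uniqueness.* Let $\rho=1-\min_i\theta^i/(2u^{*i})\in(0,1)$. For $\epsilon\in[0,1]$,

$$u\ge(1-\epsilon)u^*\ \Longrightarrow\ \Phi(u)\ge\tfrac12\theta+(1-\epsilon)\big(u^*-\tfrac12\theta\big)\ge(1-\rho\epsilon)u^*. \tag{16}$$

Iterating (16) from $\epsilon=1$ shows that every fixed point is at least $u^*$. The argument applies with any fixed point in the role of $u^*$, so the fixed point is unique.

If $K>0$ is Kantian, then the middle expression in (15) vanishes, which forces $u=(I-G)K\ge\theta$. The last expression then gives $u=\Phi(u)$. Hence $K=K^*$.

*Weights.* Consider the matrix with entries $K^{*j}\partial_{a^j}r^i(1,K^*)$. Its rows sum to zero, its off-diagonal entries are nonnegative, and it is irreducible by (P3). So it generates an irreducible Markov chain. Let $\omega>0$ be the stationary distribution. Then $\nabla U(1,K^*)=0$.

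Write $\nabla U(v,a)=vc-Pa$ with $P$ symmetric. By (P1), $c>0$ and the off-diagonal entries of $P$ are nonpositive. Since $PK^*=c>0$, the matrix $\operatorname{diag}(K^*)P\operatorname{diag}(K^*)$ is strictly diagonally dominant with positive diagonal. So $P$ is positive definite, and

$$U(v,a)=U(v,K^*v)-\tfrac12(a-K^*v)'P(a-K^*v). \tag{17}$$

This proves the lemma. ∎

## Appendix E: Proof of Theorem 3

*Step 1: bounds on $\lambda$ and $\kappa$.* Suppose that (10a) holds in period $t$ and that $\theta\le u_t\le u^*$. We have $L_t=\sum_k(GE_t)^ku_t$ and $K_t=\sum_kG^ku_t$, so

$$u_t\le L_t\le K_t\le K^*.$$

Hence $0\le d^i_t\le K_t$ and $0\le D^i_t=(GK_t)^i-(GE_tL_t)^i$. By (11) and (P1), $0\le\kappa^i_t\le\lambda^i_t$. Moreover,

$$\Lambda^i(u_t)-\lambda^i_t=(GE_tL_t)^i\big(\theta^i+(GK_t)^i\big)+(E_tL_t)'\nabla e^i(1,K_t),$$

which lies in $[0,C/t]$ by (3).

*Step 2: existence and uniqueness.* We show by backward induction that (10) has exactly one solution with positive slopes, and that $\theta\le u_t\le u^*$.

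Put $c^i=\beta^i_t\lambda^i_{t+1}$. Then $0\le c^i\le\Lambda^i(u^*)$, by Step 1 if $t<T$ and trivially if $t=T$. The positive solutions of (10a)–(10b) are exactly the fixed points, in the nonnegative orthant, of

$$\Psi^i(L)=\tfrac12\Big(z^i+\sqrt{(z^i)^2+4c^i}\Big),\qquad z=\theta+GE_tL.$$

The right side is 1-Lipschitz in $z^i$, and $GE_tw\le w/2$. So $\Psi$ is a contraction in the norm $\max_i|L^i|/w^i$. It has a unique fixed point $L_t$, which is positive.

Equation (10b) gives $u_t\ge\theta$, and $u_t=L_t-GE_tL_t\le L_t$. Therefore

$$u^i_t(u^i_t-\theta^i)\le c^i\le\Lambda^i(u^*)=u^{*i}(u^{*i}-\theta^i),$$

so $u_t\le u^*$. Condition (10c) holds because

$$(L^i_t)^2>L^i_t(u^i_t-\theta^i)=\beta^i_t\lambda^i_{t+1}\ge(\beta^i_t)^2\kappa^i_{t+1}.$$

This completes the induction. Theorem 1 gives existence and uniqueness. Applying $(I-G)^{-1}$ to $\theta\le u_t\le u^*$ gives $K^{\rm NE}\le K_t\le K^*$.

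*Step 3: convergence.* For $t<T$, (10b), (3) and Step 1 give

$$u^i_t(u^i_t-\theta^i)=\beta^i_t\lambda^i_{t+1}-(GE_tL_t)^i(u^i_t-\theta^i)\ge\Lambda^i(u_{t+1})-C/t.$$

The function $z(z-\theta^i)$ has slope at least $\theta^i$ on $[\theta^i,\infty)$. Hence $u_t\ge\Phi(u_{t+1})-(C/t)\mathbf 1$.

Let $\epsilon_t=\max_i(1-u^i_t/u^{*i})\in[0,1]$. By (16), $\epsilon_t\le\rho\epsilon_{t+1}+C/t$, so

$$\epsilon_t\le\rho^{T-t}+\frac{C}{(1-\rho)t}.$$

Since $(1-\epsilon_t)K^*\le K_t\le K^*$, the first bound in (12) follows.

*Step 4: welfare.* On the equilibrium path, $p_{t+1}=\mathbb E[V|X_{1:t}]$ and $A_t$ is a function of $X_{1:t}$. By (17), the action $K^*p_{t+1}$ is optimal for the controller, and

$$\Delta_T=\tfrac12\sum_{t=1}^T\mathbb E\big[(A_t-K^*p_{t+1})'P(A_t-K^*p_{t+1})\big]. \tag{18}$$

By (8),

$$A^i_t-K^{*i}p_{t+1}=(K^i_t-K^{*i})p_t+L^i_t(\hat V^i_t-p_t)-K^{*i}(p_{t+1}-p_t).$$

For the first term, $\mathbb E[p_t^2]\le\mathbb E[V^2]$, and $\sum_t|K_t-K^*|^2\le C$ by Step 3. For the other two, $\hat V^i_t-p_t$ is a conditional expectation of the martingale increment $p_{t+1}-p_t$. Therefore

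$$\sum_t\mathbb E(\hat V^i_t-p_t)^2\le\sum_t\mathbb E(p_{t+1}-p_t)^2\le\Sigma.$$

As $|L_t|\le C$, we conclude that $\Delta_T\le C\,\mathbb E[V^2]$. ∎

## Appendix F: Proof of Lemma 3

Here $\alpha_t=1/n_t$ and $\beta_t=n_t/(n_{t+1}-1)$. Equation (10a) gives the stated formulas for $K_t$ and $L_t$. These imply $D_{t+1}=b(n_{t+1}-1)/(n_{t+1}-g)$, so

$$\beta_tD_{t+1}=\frac{n_tb}{n_{t+1}-g}. \tag{19}$$

By (11), $\lambda_{t+1}=D_{t+1}(\theta+b)$ and $\kappa_{t+1}=D_{t+1}^2$. Substituting in (10b) and (10c) gives (13). In period $T$, (10b) and $L_T\ne0$ give $u_T=\theta$.

The parabola $z(z-\theta)$ vanishes at $0$ and $\theta$, and it equals $b(\theta+b)$ at $-b$ and $\theta+b$. If $b(\theta+b)\ne0$, a root $u_t$ of the equation in (13) satisfies the inequality exactly when $|u_t-\theta|\le|\theta+b|$. Recall that $0<\eta_t<1$.

If $b>0$, the two roots lie in $(-b,0)$ and $(\theta,\theta+b)$, and both satisfy the inequality.

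If $-\theta<b<0$, they lie in $(0,\min\{-b,\theta+b\})$ and $(\max\{-b,\theta+b\},\theta)$. The inequality now reads $u_t\ge-b$, so only the larger root satisfies it. ∎

## Appendix G: Proof of Theorem 4

Put $k=\gamma(N-1)$ and $\sigma=k/(1+k)\in(0,1)$. Lemma 3 applies with $\theta=1$, $g=-k$ and $b=-\sigma u_{t+1}$. For $\alpha\in[0,1]$,

$$I-\alpha G=(1-\alpha\gamma)I+\alpha\gamma\mathbf 1\mathbf 1'\succeq\tfrac12I. \tag{20}$$

*(a)* Start from $u_T=1$. If $u_{t+1}\in(0,1]$, then $-1<b<0$, and Lemma 3 gives exactly one $u_t$. By induction there is exactly one symmetric solution, and it satisfies

$$\max\{\tfrac12,1-\sigma\}\le u_t\le1. \tag{21}$$

*(b)* We have $n_t\ge5N$ whenever $t\ge6$ or $Q\ge5N\Sigma$. We show by backward induction that every solution of (10) is symmetric in all periods with $n_t\ge5N$. For $t=T$, this follows from $u_T=\mathbf 1$ and (20).

Let $t<T$, and suppose that the later coefficients are the symmetric ones. Write

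$$n=n_t,\qquad \nu=\frac\gamma n,\qquad \xi=\sigma u_{t+1}\in(0,1),\qquad \mu=\frac{n\xi}{n+N+k},\qquad S=\sum_jL^j_t.$$

By (19), condition (10c) says $|L^i_t|\ge\mu$. Since $u^i_t=(1-\nu)L^i_t+\nu S$, condition (10b) says that every $L^i_t$ is a root of

$$(1-\nu)z^2-(1-\nu S)z+\mu(1-\xi).$$

Suppose that the slopes are not all equal. Then both roots $z_1<z_2$ occur among them, and

$$(1-\nu)z_1z_2=\mu(1-\xi),\qquad 1=(1-\nu)(z_1+z_2)+\nu S.$$

The first identity shows that the roots have the same sign, and the second that this sign is positive. Thus $z_1\ge\mu$.

Let $c=1+(N-2)\nu$. Since $S\le z_1+(N-1)z_2$,

$$1\le z_1+cz_2\le\mu+\frac{c\,z_1z_2}\mu=\mu+\Big(1+\frac k{n-\gamma}\Big)(1-\xi).$$

The middle inequality holds because its two sides differ by $(z_1-\mu)(cz_2/\mu-1)\ge0$. Hence $\xi-\mu\le k(1-\xi)/(n-\gamma)$. Substituting for $\mu$ and $\xi$ gives

$$\frac{(N+k)\,u_{t+1}}{1+k(1-u_{t+1})}\le\frac{n+N+k}{n-\gamma}. \tag{22}$$

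The left side of (22) increases with $u_{t+1}$, and we bound it using (21).

- For $N\ge3$, we have $u_{t+1}\ge\frac12$ and $k\le\frac{N-1}2$. The left side is at least $\frac{N+k}{2+k}\ge\frac{3N-1}{N+3}\ge\frac43$.
- For $N=2$, we have $u_{t+1}\ge1-\sigma\ge\frac23$. The left side is at least $\frac{2(2+k)}{3+k}\ge\frac43$.

The right side of (22) is less than $\frac43$, because $3N+3k+4\gamma\le\frac{9N+1}2<5N\le n$. This contradiction shows that the slopes are equal. By (10a), so are the entries of $K_t$, which proves (b).

*(c)* Consider first the symmetric solution. Let $u^*=1/(1+\sigma)$, so that $K^*=u^*\mathbf 1/(1+k)$. Put $\zeta=u^*-\frac12=\frac12-\sigma u^*\in(0,\frac12)$. By (13) and (21),

$$u_t-\tfrac12=H_t\big(\tfrac12-\sigma u_{t+1}\big),\qquad H_t(z)=\sqrt{\eta_tz^2+(1-\eta_t)/4}.$$

The function $H_t$ is 1-Lipschitz, and $0\le H_t(\zeta)-\zeta\le(1-\eta_t)/(8\zeta)$. Also $1-\eta_t=N/(n_{t+1}+k)\le1/t$. Hence

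$$|u_t-u^*|\le\sigma|u_{t+1}-u^*|+\frac1{8\zeta t}.$$

Iterating gives the first bound in (12) with $\rho=\sigma$. Moreover, $0<L_t\le1$.

By (b), any other linear PBE can differ only in periods $t\le5$. Summing (10b) over $i$ and using (20) gives

$$\tfrac12|L_t|^2-\sqrt N\,|L_t|\le\sum_i|\lambda^i_{t+1}|.$$

So a bound on $(K_{t+1},L_{t+1})$ yields a bound on $L_t$, and then on $K_t$ by (10a). After at most five such steps, all coefficients are bounded in terms of $N$ and $\gamma$ alone. The first bound in (12) therefore holds for every linear PBE, with a larger $C$.

Finally, total profit satisfies (17) with $P=(1-2\gamma)I+2\gamma\mathbf 1\mathbf 1'\succeq0$. Step 4 of Appendix E uses only this identity, the first bound in (12), and $|L_t|\le C$. It gives the second bound. ∎

## References

[1] N. Heydaribeni and A. Anastasopoulos, "Structured equilibria for dynamic games with asymmetric information and dependent types," arXiv:2009.04253, 2020.

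[2] J. E. Roemer, "Kantian equilibrium," *Scandinavian Journal of Economics*, vol. 112, 2010.

[3] D. Vasal, A. Sinha, and A. Anastasopoulos, "A systematic process for evaluating structured perfect Bayesian equilibria in dynamic games with asymmetric information," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

[4] D. Vasal and A. Anastasopoulos, "Signaling equilibria for dynamic LQG games with asymmetric information," in *Proc. IEEE Conference on Decision and Control*, 2016.

[5] B. Holmström, "Managerial incentive problems: A dynamic perspective," *Review of Economic Studies*, vol. 66, 1999.

[6] B. E. Hermalin, "Toward an economic theory of leadership: Leading by example," *American Economic Review*, vol. 88, 1998.

[7] G. J. Mailath, "Simultaneous signaling in an oligopoly model," *Quarterly Journal of Economics*, vol. 104, 1989.

[8] L. J. Mester, "Perpetual signalling with imperfectly correlated costs," *RAND Journal of Economics*, vol. 23, 1992.

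[9] D. Bernhardt and B. Taub, "Learning about common and private values in oligopoly," *RAND Journal of Economics*, vol. 46, 2015.

[10] A. Sweeting, X. Tao, and X. Yao, "Dynamic oligopoly pricing with asymmetric information: Implications for horizontal mergers," *American Economic Journal: Microeconomics*, vol. 16, 2024.

[11] A. Bonatti, G. Cisternas, and J. Toikka, "Dynamic oligopoly with incomplete information," *Review of Economic Studies*, vol. 84, pp. 503–546, 2017.

[12] D. Cetemen, I. Hwang, and A. Kaya, "Uncertainty-driven cooperation," *Theoretical Economics*, vol. 15, pp. 1023–1058, 2020.

[13] D. Cetemen, "Efficiency in repeated partnerships," working paper (cited from memory).

[14] D. M. Kreps, P. Milgrom, J. Roberts, and R. Wilson, "Rational cooperation in the finitely repeated prisoners' dilemma," *Journal of Economic Theory*, vol. 27, 1982.

[15] P. Basu, K. Chatterjee, T. Hoshino, and O. Tamuz, "Repeated coordination with private learning," arXiv:1809.00051, 2018.

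[16] M. Elliott and B. Golub, "A network approach to public goods," *Journal of Political Economy*, vol. 127, 2019.

[17] C. Ballester, A. Calvó-Armengol, and Y. Zenou, "Who's who in networks. Wanted: The key player," *Econometrica*, vol. 74, 2006.
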